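\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cl}[1]{\mathrm{C}^{#1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\PL}{P\L{}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Slow convergence to non-isolated minima:\\ sharp smoothness thresholds for cubic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

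\begin{document}
\maketitle

\begin{abstract}
Near a non-singular minimum, adaptive cubic regularization (ARC) converges superlinearly on every $\Cl{2}$ function.
Near non-isolated minima that satisfy the Polyak--{\L}ojasiewicz (\PL) condition, it is known to converge quadratically if the Hessian is Lipschitz continuous.
We determine how far that hypothesis can be relaxed.
Suppose \PL{} holds, the Hessian is $\alpha$-H\"older, and the cubic weight is updated by fixed factors.
We show that local convergence is always at least linear, and that $O(\log\log\frac1\varepsilon)$ iterations give accuracy $\varepsilon$ if $\alpha\ge\frac23$.
This threshold is sharp.
For $\alpha<\frac23$, any $\Cl{3}$ function that is \PL{} and not constant around a non-isolated minimum has arbitrarily small $\Cl{2,\alpha}$ perturbations, with the same minimizers, on which ARC with exact steps needs $\Omega(\log\frac1\varepsilon)$ iterations from almost every nearby starting point.
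If only successful iterations are counted, the worst-case order is exactly $(1+\alpha)\max(\alpha,\frac23)$ for $\alpha>\frac12$, and the worst case is linear for $\alpha\le\frac12$.
With a fixed weight and no acceptance test, capture of the iterates is guaranteed exactly when $\alpha>(\sqrt5-1)/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how fast cubic regularization solves
\[
  \min_{x\in\R^n} f(x)
\]
when it starts near a local minimum $\bar x$ of a $\Cl{2}$ function $f$.
Normalize $f(\bar x)=0$, let $\Sset$ be the set of local minima with value $0$, and write $r(x)=\dist(x,\Sset)$.

If $\nabla^2f(\bar x)$ is positive definite, a rough Hessian does little harm.
Newton's method and its cubic regularization converge superlinearly when $\nabla^2 f$ is continuous, and with order $1+\alpha$ when it is $\alpha$-H\"older.
We call the latter class of functions $\Cl{2,\alpha}$, and we set $\Cl{2,0}=\Cl{2}$.

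For non-isolated minima, the usual substitute for a positive definite Hessian is the following.

\begin{definition}
The function $f$ is \emph{Polyak--{\L}ojasiewicz} (\PL) around $\bar x$ if there is $\mu>0$ such that $\|\nabla f(x)\|^2\ge2\mu f(x)$ for all $x$ near $\bar x$.
\end{definition}

Rebjock and Boumal~\cite{RB} proved that for $\Cl{2}$ functions this condition is equivalent to quadratic growth, to the error bound, and to the Morse--Bott property: $\Sset$ is locally a submanifold whose tangent space is the kernel of the Hessian.
They deduced that adaptive regularization with cubics (ARC) converges quadratically near such minima~\cite[Thm.~4.1]{RB}.
Their structural results need only a continuous Hessian, but their convergence theorem needs a Lipschitz one.
In view of the non-singular case, one might expect this difference to be a matter of convenience.
We show that it is not.

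Let us fix the algorithm.
Given a point $x$ and a weight $\sigma>0$, put $g=\nabla f(x)$, $H=\nabla^2f(x)$ and
\[
  T(s)=f(x)+\ip gs+\tfrac12\ip s{Hs},\qquad m(s)=T(s)+\tfrac\sigma3\|s\|^3 .
\]

\begin{definition}\label{def:steps}
Fix $\kappa\ge0$. A step $s$ is \emph{exact} if it is a global minimizer of $m$. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
  m(s)\le\min_{t\ge0}m(-tg)\qquad\text{and}\qquad\|\nabla m(s)\|\le\kappa\|s\|\|g\|.
\end{equation}
\end{definition}

Exact steps are admissible.
The second condition in~\eqref{eq:adm} is that of~\cite{RB}.
The first is the Cauchy condition of~\cite{CGT11}; in its place, \cite{RB} only asks for $m(s)\le m(0)$.

ARC has parameters $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le1<\gamma_2$ and $\sigma_0\ge\sigma_{\min}>0$.
At $(x_k,\sigma_k)$ it computes an admissible step $s_k$ and the ratio
\[
  \varrho_k=\frac{f(x_k)-f(x_k+s_k)}{\Delta_k},\qquad\text{where}\quad\Delta_k=T(0)-T(s_k).
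\]
It then sets
\begin{equation}\label{eq:update}
  (x_{k+1},\sigma_{k+1})=
  \begin{cases}
    (x_k+s_k,\ \max(\sigma_{\min},\gamma_1\sigma_k))&\text{if }\varrho_k\ge\eta_2,\\
    (x_k+s_k,\ \sigma_k)&\text{if }\eta_1\le\varrho_k<\eta_2,\\
    (x_k,\ \gamma_2\sigma_k)&\text{if }\varrho_k<\eta_1 .
  \end{cases}
\end{equation}
The iteration is \emph{successful} in the first two cases, \emph{very successful} in the first, and it \emph{fails} in the third.
Each iteration costs a subproblem and a function value, and each successful one also costs a gradient and a Hessian.
The run stops if an iterate lies in $\Sset$.
We also consider the \emph{fixed-weight method} of~\cite{NP}, which keeps $\sigma$ constant and takes every step.

\subsection{Contributions}

Our main finding is the following.
\begin{quote}\centering
\emph{Under \PL, ARC is guaranteed to converge faster than linearly on $\Cl{2,\alpha}$ functions\\ if and only if $\alpha\ge2/3$.}
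\end{quote}
Table~\ref{tab} gives the full picture. It involves the quantities
\[
  q(\alpha)=(1+\alpha)\max\big(\alpha,\tfrac23\big)\qquad\text{and}\qquad\varphi=\tfrac{\sqrt5-1}2\approx0.618 .
\]

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
H\"older exponent & ARC, all iterations & ARC, successful iterations & Fixed weight\\ \hline
$0\le\alpha\le\frac12$ & $\Theta(\log\frac1\varepsilon)$ & linear & no capture\\ \hline
$\frac12<\alpha\le\varphi$ & $\Theta(\log\frac1\varepsilon)$ & order $\frac23(1+\alpha)$ & no capture\\ \hline
$\varphi<\alpha<\frac23$ & $\Theta(\log\frac1\varepsilon)$ & order $\frac23(1+\alpha)$ & order $\alpha(1+\alpha)$\\ \hline
$\frac23\le\alpha\le1$ & $\Theta(\log\log\frac1\varepsilon)$ & order $\alpha(1+\alpha)$ & order $\alpha(1+\alpha)$\\ \hline
\end{tabular}
\caption{Worst-case local behavior on $\Cl{2,\alpha}$ functions under \PL.
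The second column counts iterations until $r(x_k)\le\varepsilon$.
The upper bounds hold for all admissible steps, and they are attained with exact steps.
At a non-singular minimum, both methods have order $1+\alpha$.}\label{tab}
\end{table}

\begin{itemize}
\item Theorem~\ref{thm:upper} gives the upper bounds for ARC.
Capture and linear convergence hold for all $\Cl{2}$ functions under \PL.
\item Theorem~\ref{thm:ae} is the main lower bound.
Fix $\alpha<\frac23$ and the parameters of ARC.
Every $\Cl{3}$ function that is \PL{} and not constant around a non-isolated minimum has arbitrarily small $\Cl{2,\alpha}$ perturbations on which ARC with exact steps is only linear, from \emph{almost every} nearby starting point.
\item Theorem~\ref{thm:plane} gives globally \PL{} functions on $\R^2$ that attain the last two columns of Table~\ref{tab}.
In the examples for ARC no iteration fails, so a better rule for increasing the weight would not help.
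\item Proposition~\ref{prop:allsolvers} shows that the subproblem solver cannot restore superlinear convergence on $\Cl{2}$ functions either.
It gives an example with $\alpha=\sqrt2-1$ on which \emph{every} admissible choice of steps is linear.
\end{itemize}

The exponents come from three scales.
At distance $r$ from $\Sset$ the Hessian can have an eigenvalue of order $-r^\alpha$, which produces a step of length $h\approx r^\alpha/\sigma$ along $\Sset$.
The model then predicts a decrease of at least $\sigma h^3/3$, while $f$ can only decrease by about $r^2$; so successful steps have $h\lesssim r^{2/3}$.
Finally, $\Sset$ can have one derivative fewer than $f$, so a step of length $h$ along a tangent can miss $\Sset$ by $h^{1+\alpha}$.
For $\varphi<\alpha<\frac23$, it is the acceptance test that causes the slowdown: without it, convergence is superlinear.

\subsection{Related work}

\paragraph{Cubic regularization near non-isolated minima.}
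The method is due to Griewank~\cite{Griewank} and Nesterov and Polyak~\cite{NP}, and ARC to Cartis, Gould and Toint~\cite{CGT11}.
We use the ratio of Birgin et al.~\cite{Birgin}.
Under \PL, order $4/3$ was obtained in~\cite{NP}; see~\cite{ZWL} for other {\L}ojasiewicz exponents.
Our bound $\frac23(1+\alpha)$ adapts that argument.
Yue, Zhou and So~\cite{YZS} proved quadratic convergence under an error bound.
The closest work is~\cite{RB}, which extends this to ARC with inexact steps, also on manifolds.
All these rates assume a Lipschitz Hessian.
Small negative eigenvalues are known to obstruct capture for exact trust-region steps~\cite{RB,RBtcg}, whereas ARC tolerates them when the Hessian is Lipschitz.

\paragraph{Less regular Hessians.}
Adaptive cubic regularization has global complexity bounds on $\Cl{2,\alpha}$ functions without knowledge of $\alpha$~\cite{GN,CGT19}.
Our results show that this adaptivity does not extend to the local rate under \PL.
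Other methods behave differently.
Feng and Yuan~\cite{FY} obtain the optimal local rate of Nesterov's method on $\Cl{2}$ functions under \PL.
Lee and Wright~\cite{LW} prove superlinear convergence of damped Newton-like methods to degenerate solutions without a Lipschitz Hessian.
Zeng, Zhang and He~\cite{ZZH} analyze adaptive Newton-CG with H\"older Hessians, with superlinear rates at non-degenerate points.
The number $\varphi$ also occurs in analyses of the Levenberg--Marquardt method, as a condition on the exponent of an error bound~\cite{AAFV}.

\paragraph{Slow examples.}
Prescribing the iterates and then interpolating is a standard way to bound global complexity from below~\cite{CGT10}, and Toint~\cite{Toint} shows that such examples are not isolated.
Section~\ref{sec:plane} uses this technique, under the additional constraint that \PL{} must hold.
Section~\ref{sec:ae} borrows the idea of giving random phases to a Weierstrass-type series, as in~\cite{Hunt}.
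We know of no earlier lower bound for the local rate of cubic regularization under \PL{} in terms of the regularity of the Hessian.

\subsection{Notation and preliminaries}

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the point, the iteration and the current weight, and $a\asymp b$ if $a\lesssim b\lesssim a$.
We abbreviate $r_k=r(x_k)$.

Let $f$ be $\Cl{2}$ and \PL{} around $\bar x$.
By~\cite[Props.~2.2 and~2.8, Thm.~2.16]{RB}, there is an open ball $\U$ centered at $\bar x$, of diameter at most $1$, in which $\Sset$ is a $\Cl{1}$ submanifold and
\begin{equation}\label{eq:equiv}
  f(x)\asymp r(x)^2,\qquad\|\nabla f(x)\|\asymp r(x)\qquad(x\in\U).
\end{equation}
Let $\omega$ be a concave, non-decreasing modulus of continuity for $\nabla^2f$ on $\U$, with $\omega(t)\ge t$ on $[0,1]$.
If $f$ is $\Cl{2,\alpha}$ with $\alpha>0$, we take $\omega(t)=Lt^\alpha$.

By~\cite[Thm.~3.1]{CGT11}, a step $s$ is exact if and only if
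\begin{equation}\label{eq:exact}
  (H+\sigma\|s\|I)s=-g\qquad\text{and}\qquad H+\sigma\|s\|I\succeq0 .
\end{equation}
It is the only exact step if this matrix is positive definite.

We measure perturbations with the norm $\|u\|_{2,\alpha}$, which is the sum of the suprema of $|u|$, $\|\nabla u\|$ and $\|\nabla^2u\|$ and of the $\alpha$-H\"older constant of $\nabla^2u$.

\begin{lemma}\label{lem:sum}
Let $\alpha\in(0,1]$ and $1\ge d_j\to0$.
Let $u_j$ be $\Cl{3}$ functions on a convex open set, with $\|\D^iu_j\|\le Kd_j^{2+\alpha-i}$ for $0\le i\le3$.
If each point lies in the supports of at most $N$ of them, then $u=\sum_ju_j$ is $\Cl{2}$ and $\|u\|_{2,\alpha}\le7NK$.
\end{lemma}
\begin{proof}
The series and its first two derivatives converge uniformly, and each is bounded by $NK$. Also,
\[
  \|\nabla^2u_j(x)-\nabla^2u_j(x')\|\le K\min\big(2d_j^\alpha,\ d_j^{\alpha-1}\|x-x'\|\big)\le2K\|x-x'\|^\alpha,
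\]
and the left side is non-zero for at most $2N$ indices.
\end{proof}

\section{Guarantees without a Lipschitz Hessian}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\alpha\in[0,1]$ and let $f$ be $\Cl{2,\alpha}$ and \PL{} around $\bar x$.
For every neighborhood $\W$ of $\bar x$ there is a neighborhood $\V$, independent of $\sigma_0$, with the following property.
If ARC with admissible steps starts in $\V$, then its iterates and trial points stay in $\W$ and the iterates converge to a point of $\Sset$.
Moreover, with constants that may depend on $\sigma_0$:
\begin{enumerate}
\item[(i)] There is $c<1$ such that $f(x_{k+1})\le cf(x_k)$ at successful iterations, and $r_k\le\varepsilon$ after $O(\log\frac1\varepsilon)$ iterations.
\item[(ii)] If $\alpha>\frac12$, then $r_{k+1}\lesssim r_k^{q(\alpha)}$ at successful iterations.
\item[(iii)] If $\alpha>\frac23$, then no iteration fails. If $\alpha=\frac23$, then the number of consecutive failures is bounded.
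In both cases, $r_k\le\varepsilon$ after $O(\log\log\frac1\varepsilon)$ iterations.
\end{enumerate}
The neighborhood $\V$ and the constants depend on $f$ only through $\U$, $\omega$, the constants in~\eqref{eq:equiv} and a bound on $\|\nabla^2f\|$ in $\U$.
\end{theorem}

Since $\V$ does not depend on $\sigma_0$, the theorem applies to any run from the moment it enters $\V$.
In~\cite{RB} the steps have length $O(r_k)$ and the weights stay bounded.
Here neither need be true, and we use the following estimates instead.

\begin{lemma}\label{lem:step}
Let $x\notin\Sset$ be close enough to $\bar x$, let $\sigma\ge\sigma_{\min}$, and let $s$ be admissible.
Put $r=r(x)$, $h=\|s\|$ and $\Delta=T(0)-T(s)$. Then:
\begin{enumerate}
\item[(a)] Either $h\le2r$ or $\sigma h\lesssim\omega(r)$. In particular, $h\to0$ as $x\to\bar x$, uniformly in $\sigma$.
\item[(b)] $\Delta\ge\sigma h^3/3$, \ $\Delta\gtrsim r^2\min\big(1,(\sigma r)^{-1/2}\big)$ \ and \ $\Delta\gtrsim r\min(r,h)$.
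\item[(c)] $r(x+s)\lesssim\omega(h)h+\sigma h^2+rh$. If $h>2r$, then $r(x+s)\lesssim\omega(h)h$.
\item[(d)] If the iteration fails, then $h>2r$ and $r^2\lesssim\big(\omega(h)^2+\omega(r)\big)h^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x+e$ be a point of $\Sset$ nearest to $x$, so that $\|e\|=r$.
There $f$ and $\nabla f$ vanish and $\nabla^2f\succeq0$. Hence
\begin{equation}\label{eq:taylor}
  |T(e)|\le\omega(r)r^2,\qquad\|g+He\|\le\omega(r)r,\qquad H\succeq-\omega(r)I .
\end{equation}
Put $w=s-e$.

(a) Suppose $h>2r$. Then $\|w\|\le\frac32h$ and $\ip sw\ge\frac12h^2$.
Take the inner product of the identity $\nabla m(s)=(g+He)+Hw+\sigma hs$ with $w$.
By~\eqref{eq:adm} and~\eqref{eq:taylor},
\[
  \tfrac12\sigma h^3\le\omega(r)\|w\|^2+\big(\kappa h\|g\|+\omega(r)r\big)\|w\|\lesssim\omega(r)h^2,
\]
where we used $\|g\|\lesssim r\le\omega(r)$.

(b) We have $\Delta=m(0)-m(s)+\sigma h^3/3$.
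A step of length $t=\min\big(\|g\|/(1+\|H\|),\sqrt{\|g\|/\sigma}\big)$ along $-g$ decreases $m$ by at least $\|g\|t/6$.
With~\eqref{eq:adm} and~\eqref{eq:equiv}, this gives the first two bounds.
If $\sigma r\le1$, the second bound reads $\Delta\gtrsim r^2$.
Otherwise, multiplying its square by the first bound gives $\Delta^3\gtrsim r^3h^3$.

(c) By (a) we have $x+s\in\U$.
Also, $\|\nabla f(x+s)-g-Hs\|\le\omega(h)h$ and $g+Hs=\nabla m(s)-\sigma hs$.
The first claim follows from~\eqref{eq:adm} and~\eqref{eq:equiv}.
If $h>2r$, then $\sigma h+r\lesssim\omega(r)\le\omega(h)$ by (a), which gives the second.

(d) Failure means that
\begin{equation}\label{eq:fail}
  f(x+s)-T(s)>(1-\eta_1)\Delta .
\end{equation}
If $h\le2r$, the left side is at most $\omega(2r)h^2$, while $\Delta\gtrsim h^2$ by (b).
This is impossible for small $r$.
So $h>2r$, and $\Delta\gtrsim r^2$.
We bound the two terms on the left of~\eqref{eq:fail} separately.
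By (c) and~\eqref{eq:equiv}, $f(x+s)\lesssim\omega(h)^2h^2$.
By~\eqref{eq:taylor},
\[
  -T(s)=-T(e)-\ip{g+He}w-\tfrac12\ip w{Hw}\lesssim\omega(r)h^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a closed ball around $\bar x$ in which Lemma~\ref{lem:step} applies, and which lies in $\W\cap\U$ together with all trial points computed from it.

\emph{Capture.}
Consider a successful step of length $h$ from a point $x_k$ of this ball, and let $\delta=f(x_k)-f(x_{k+1})\ge\eta_1\Delta_k$.
We use Lemma~\ref{lem:step}(b).
If $h\le r_k$, then $h\lesssim\delta/r_k$.
If $h>r_k$, then $\delta\gtrsim r_k^2$ and $h\lesssim\delta^{1/3}=\delta/\delta^{2/3}$.
In both cases $h\lesssim\delta/r_k^{4/3}$.
By~\eqref{eq:equiv} and concavity of the cube root,
\[
  \|x_{k+1}-x_k\|\lesssim\frac{f(x_k)-f(x_{k+1})}{f(x_k)^{2/3}}\le3\big(f(x_k)^{1/3}-f(x_{k+1})^{1/3}\big).
\]
So the path has length $\lesssim f(x_0)^{1/3}$ up to and including any first exit from the ball, with a constant independent of $\sigma_0$.
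If $\V$ is small enough, there is no exit and the iterates converge.

\emph{The weights.}
If iteration $j$ fails, then $\sigma_j\lesssim\omega(r_j)/r_j$ by Lemma~\ref{lem:step}(a,d).
For $k\ge j$ we have $r_k\lesssim r_j$, because $f$ does not increase along the run.
Since $\omega$ is concave and non-decreasing, $\omega(r_j)/r_j\lesssim\omega(r_k)/r_k$.
Weights increase only at failures, and $\omega(r_k)/r_k\ge1$, so
\begin{equation}\label{eq:weights}
  \sigma_k\lesssim\omega(r_k)/r_k\qquad\text{whenever }r_k>0.
\end{equation}

(i) By~\eqref{eq:weights} and Lemma~\ref{lem:step}(b), $\Delta_k\gtrsim r_k^2\gtrsim f(x_k)$. This gives $c$.
Suppose the first $k$ iterations comprise $N_s$ successes and $N_f$ failures, and $r_k>0$. Then
\[
  r_k^2\lesssim c^{N_s}\qquad\text{and}\qquad\sigma_0\gamma_1^{N_s}\gamma_2^{N_f}\le\sigma_k\lesssim1/r_k .
\]
Hence $k=N_s+N_f\lesssim1+\log(1/r_k)$. In particular, the limit lies in $\Sset$.

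(ii) If $h\le2r_k$, then Lemma~\ref{lem:step}(c) and~\eqref{eq:weights} give $r_{k+1}\lesssim r_k^{1+\alpha}\le r_k^{q(\alpha)}$.
Otherwise $h\lesssim r_k^\alpha$ by Lemma~\ref{lem:step}(a). Success also requires
\begin{equation}\label{eq:success}
  \sigma_kh^3\le3\Delta_k\le3f(x_k)/\eta_1\lesssim r_k^2 .
\end{equation}
So $h\lesssim r_k^{\max(\alpha,2/3)}$, and $r_{k+1}\lesssim h^{1+\alpha}\lesssim r_k^{q(\alpha)}$.

(iii) At a failure, $h\lesssim r_k^\alpha/\sigma_k$. Lemma~\ref{lem:step}(d) then gives
\[
  1\lesssim r_k^{2\alpha(1+\alpha)-2}+r_k^{3\alpha-2}/\sigma_k^2 .
\]
For $\alpha\ge\frac23$, the first term is as small as we like if $\V$ is small.
For $\alpha>\frac23$, so is the second, and no iteration fails.
For $\alpha=\frac23$, failure forces $\sigma_k\lesssim1$.
Each failure multiplies $\sigma_k\ge\sigma_{\min}$ by $\gamma_2$, so boundedly many can be consecutive.
The iteration count follows from (i) and (ii), since $q(\alpha)\ge10/9$.
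\end{proof}

\begin{proposition}\label{prop:fixed}
Let $f$ be $\Cl{2,\alpha}$ and \PL{} around $\bar x$, with $\varphi<\alpha\le1$.
Started close enough to $\bar x$, the fixed-weight method with admissible steps stays in any given neighborhood of $\bar x$ and converges to a point of $\Sset$, with $r_{k+1}\lesssim r_k^{\alpha(1+\alpha)}$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:step}(a,c) gives $\|s_k\|\lesssim r_k^\alpha$ and $r_{k+1}\lesssim r_k^{\alpha(1+\alpha)}$ near $\bar x$.
Since $\alpha(1+\alpha)>1$, we have $r_{k+1}\le r_k/2$ in a small ball.
The path therefore has length $\lesssim r_0^\alpha$, and it cannot leave that ball if $x_0$ is close to $\bar x$.
\end{proof}

\begin{remark}
If $\nabla^2f(\bar x)\succ0$, then $m(s)\le m(0)$ forces $h\lesssim r$.
Lemma~\ref{lem:step}(d) then excludes failures, and (c) gives order $1+\alpha$.
That order is also attainable under \PL, by the usual argument for shifted Newton steps (compare~\cite{UY,LW}).
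Indeed, let $\alpha>0$ and $s=-(H+\lambda I)^{-1}g$, where $\lambda=M\|g\|^\alpha$ and $M$ is so large that $\lambda\ge2\omega(r)$.
Then $(H+\lambda I)(s-e)=-(g+He)-\lambda e$, so $\|s-e\|\le3r$ by~\eqref{eq:taylor}, and $r(x+s)\lesssim r^{1+\alpha}$.
Thus the losses below are due to the cubic model and not to the class of functions.
\end{remark}

\section{Linear convergence from almost every starting point}\label{sec:ae}

In this section, steps are exact. Ties are broken by a fixed Borel function of $(g,H,\sigma)$.

\begin{theorem}\label{thm:ae}
Fix $\alpha\in[0,\frac23)$ and the parameters of ARC.
Let $f_0$ be $\Cl{3}$ and \PL{} around $\bar x$, and suppose that $1\le\dim\Sset\le n-1$ there.
There is a ball $\U$ around $\bar x$ on which there are functions $u$, with $\|u\|_{2,\alpha}$ arbitrarily small, such that $f=f_0+u$ has the following properties.
\begin{enumerate}
\item[(i)] In $\U$, the function $f$ is \PL{} and has the same minimizers as $f_0$, with the same Hessians there.
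\item[(ii)] There is $a\in(0,1)$ such that, for almost every $x_0$ in a neighborhood of $\bar x$, ARC with exact steps on $f$ never stops and satisfies
\[
  \dist(x_k,\Sset)\ge a^k\qquad\text{for all large }k .
\]
\end{enumerate}
With Theorem~\ref{thm:upper}, these runs take $\Theta(\log\frac1\varepsilon)$ iterations to reach $r_k\le\varepsilon$.
\end{theorem}

We choose $u$ at random so that, for some $\beta<\frac23$, the Hessian has an eigenvalue below a negative multiple of $r^\beta$ at most points.
From such a point, no step succeeds until the weight reaches a negative power of $r$.
This takes long because weights grow at most geometrically.
There are two difficulties: the iterates depend on $u$, and one lucky step could land extremely close to $\Sset$.

\subsection{A random perturbation}

We may assume that $\alpha>0$, that $\bar x=0$, and that the first basis vector $e_1$ is tangent to $\Sset$ at $0$.
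Take $\U$ as in~\eqref{eq:equiv} for $f_0$, and shrink it so that:
\begin{itemize}
\item at each point of $\Sset\cap\U$, the kernel of $\nabla^2f_0$ contains a unit vector $v$ with $\ip v{e_1}\ge\frac12$;
\item the set $\{x\in\U:r(x)\le t\}$ has volume $\lesssim t$.
\end{itemize}
Both are possible because $\Sset$ is a $\Cl{1}$ submanifold of positive codimension, whose tangent vectors lie in that kernel.

Consider all $f=f_0+u$ with
\begin{equation}\label{eq:class}
  \|u\|_{2,\alpha}\le1,\qquad|u|\le\tfrac12f_0,\qquad\|\nabla u\|\le\tfrac12\|\nabla f_0\|\qquad\text{on }\U.
\end{equation}
In $\U$, these functions are \PL{} and have the same minimizers as $f_0$.
They satisfy~\eqref{eq:equiv} with common constants.
So Theorem~\ref{thm:upper} holds for all of them with common neighborhoods and a common factor $c$.
Fix $b\in(0,1)$, $\beta$ and $\delta>0$ such that
\[
  b^{10}\ge c\qquad\text{and}\qquad\alpha+3\delta<\beta<\tfrac23 .
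\]

We cover $\U\setminus\Sset$ by overlapping shells.
Put $d_j=b^j$ and define $\nu(x)$ by $f_0(x)=b^{2\nu(x)}$.
Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and compactly supported in $(-2,2)$.
Set $\chi_j=\chi(\nu-j)$, extended by zero on $\Sset$.
On the support of $\chi_j$ we have $r\asymp d_j$.
Since $\chi_j$ is a fixed smooth function of $f_0/d_j^2$, we have $\|\D^i\chi_j\|\lesssim d_j^{-i}$ for $i\le3$.
Near a point $x\notin\Sset$, the function $\chi_j$ vanishes unless $j$ belongs to
\[
  J(x)=\{j:|\nu(x)-j|<2\},
\]
a set with at most four elements.
If $j(x)$ is an integer nearest to $\nu(x)$, then $\chi_{j(x)}=1$ near $x$.

Next, let $\psi_j$ be a smooth $1$-periodic function such that
\[
  \psi_j''=-1\ \text{ outside }[0,d_j^\delta]+\mathbb{Z},\qquad
  |\psi_j|,|\psi_j'|\lesssim1,\qquad|\psi_j''|\lesssim d_j^{-\delta},\qquad|\psi_j'''|\lesssim d_j^{-2\delta}.
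\]
To obtain it, add to $-1$ a periodic bump of width $d_j^\delta$ and mass $1$, then take a mean-zero primitive twice.
Let $\vartheta_j\in[0,1]$ and $\xi_j\in[0,1]^n$ be independent and uniformly distributed.
With $\ell_j=d_j^{1+\delta}$, define
\[
  u_j(x)=\chi_j(x)\Big(d_j^\beta\ell_j^2\,\psi_j\big(\ip x{e_1}/\ell_j+\vartheta_j\big)+d_j^4\ip{\xi_j}x\Big),\qquad u=\sum_{j\ge j_0}u_j .
\]
The first term creates negative curvature, and the second randomizes the gradient.

The Leibniz rule gives, for every realization,
\begin{equation}\label{eq:uj}
  \|\D^iu_j\|\lesssim d_j^{2+\beta-3\delta-i}\qquad(0\le i\le3).
\end{equation}
By Lemma~\ref{lem:sum}, $\|u\|_{2,\alpha}\lesssim d_{j_0}^{\beta-3\delta-\alpha}$, which tends to $0$ as $j_0\to\infty$.
By~\eqref{eq:equiv} and~\eqref{eq:uj}, the ratios $|u|/f_0$ and $\|\nabla u\|/\|\nabla f_0\|$ also tend to $0$ uniformly.
Fix $j_0$ so large that $\|u\|_{2,\alpha}$ is as small as desired, that~\eqref{eq:class} holds, and that $bf_0\le f\le f_0/b$.
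Each $u_j$ vanishes near $\Sset$, so $\nabla^2u=0$ on $\Sset$.
Thus every realization satisfies Theorem~\ref{thm:ae}(i).

\begin{lemma}\label{lem:point}
There are a ball $\W\subseteq\U$ around $0$ and $c_1>0$ such that the following holds.
Fix $x\in\W\setminus\Sset$ and $\sigma\ge\sigma_{\min}$. Put $r=r(x)$, and let $s$ be the exact step for $f$ at $(x,\sigma)$. Then
\begin{align}
  \Prob\big[\lambda_{\min}(\nabla^2f(x))>-c_1r^\beta\big]&\lesssim r^\delta,\label{eq:p1}\\
  \Prob\big[x+s\in\U\text{ and }r(x+s)\le t\big]&\lesssim t\,\sigma^nr^{-4n}\qquad\text{for all }t\ge0.\label{eq:p2}
\end{align}
Both events depend only on the variables $(\vartheta_j,\xi_j)$ with $j\in J(x)$.
\end{lemma}
\begin{proof}
Take $\W$ so small that $\nu\ge j_0+2$ on $\W\setminus\Sset$.
The last claim holds because the other $u_j$ vanish near $x$.

Outside an event of probability at most $\sum_{j\in J(x)}d_j^\delta\lesssim r^\delta$, we have $\psi_j''(\ip x{e_1}/\ell_j+\vartheta_j)=-1$ for all $j\in J(x)$.
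In that case,
\[
  \nabla^2u_j(x)=-\chi_j(x)d_j^\beta\,e_1e_1^\top+O(d_j^{\beta+\delta}),
\]
because the terms with derivatives of $\chi_j$ are $O(d_j^\beta\ell_j/d_j+d_j^2)$.
Take the vector $v$ above at a point of $\Sset$ nearest to $x$.
Since $f_0$ is $\Cl{3}$, we have $\ip v{\nabla^2f_0(x)v}=O(r)$. Therefore
\[
  \ip v{\nabla^2f(x)v}\le-\tfrac14d_{j(x)}^\beta+O(r+r^{\beta+\delta}).
\]
This is at most $-c_1r^\beta$ if $c_1$ and $\W$ are small, which proves~\eqref{eq:p1}.

For~\eqref{eq:p2}, condition on all variables except $\xi_{j(x)}$.
Since $\chi_{j(x)}=1$ near $x$, the Hessian $H$ is now fixed, with $\|H\|\lesssim1$.
The gradient $g$ is uniform in a cube of side $d_{j(x)}^4\asymp r^4$.
By~\eqref{eq:exact}, the event forces $g$ to lie in the image of $\{s:x+s\in\U,\ r(x+s)\le t\}$ under the map $s\mapsto-(H+\sigma\|s\|I)s$.
That set has volume $\lesssim t$ and lies in the unit ball, where the map has Lipschitz constant $\lesssim\sigma$.
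So the image has volume $\lesssim t\sigma^n$.
\end{proof}

\subsection{From fixed points to iterates}

Lemma~\ref{lem:point} does not apply directly to $x_k$.
Indeed, rejected trial points may already have probed the shells that contain $x_k$.
However, they influence the run only through the three-way choice in~\eqref{eq:update}.
We can therefore take a union bound over all sequences of choices.

\begin{proof}[Proof of Theorem~\ref{thm:ae}(ii)]
Let $\V$ be the neighborhood that Theorem~\ref{thm:upper} associates with $\W$. It is the same for all realizations.
Fix $x_0\in\V\setminus\Sset$.

\emph{Step 1: runs with prescribed outcomes.}
Let $w$ be a word of length $k$ whose letters name the three cases of~\eqref{eq:update}.
Define $(x_i^w,\sigma_i^w)_{i\le k}$ by running ARC from $(x_0,\sigma_0)$, but applying at each iteration the case that $w$ names, whatever the ratio.
The weights are deterministic, and $\sigma_k^w\le\sigma_0\gamma_2^k$.
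Call $w$ \emph{fresh} if $x_0^w,\dots,x_k^w$ lie in $\W\setminus\Sset$ and
\[
  J(x_i^w)\cap J(x_k^w)=\emptyset\qquad\text{for all $i<k$ at which $w$ prescribes a success.}
\]

For a finite set $J$, let $E_J$ be the event that $w$ is fresh and $J(x_k^w)=J$.
Compare the prescribed runs for $f$ and for $f-\sum_{j\in J}u_j$.
They agree until they first move from a point $x$ with $J(x)\cap J\ne\emptyset$.
So $E_J$ holds for one run if and only if it holds for the other, and then the runs agree up to index $k$.
Hence $E_J$, and the point $x_k^w$ on $E_J$, are determined by the variables with indices outside $J$.
Conditionally on these, the variables with indices in $J$ keep their law.
The events $E_J$ are disjoint and countable in number.
It follows that~\eqref{eq:p1} and~\eqref{eq:p2} hold at $(x_k^w,\sigma_k^w)$, conditionally on $w$ being fresh and on the value of $x_k^w$.

\emph{Step 2: the true word is fresh.}
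A successful iteration of the true run has $f(x_{i+1})\le cf(x_i)$.
Therefore $f_0(x_{i+1})\le b^{-2}cf_0(x_i)\le b^8f_0(x_i)$, and $\nu$ increases by at least $4$.
So the word formed by the first $k$ true outcomes is fresh, provided $x_k\notin\Sset$.
By~\eqref{eq:p2} with $t=0$, almost surely no fresh word has its next trial point in $\Sset\cap\U$.
Thus, almost surely, the true run never stops and all its words are fresh.

\emph{Step 3: a union bound.}
Choose $a_1\in(0,1)$ and then $a\in(0,1)$ such that
\[
  a_1^\delta\le\tfrac14,\qquad\gamma_2^2a_1^{2-3\beta}<1,\qquad a\,\gamma_2^na_1^{-4n}\le\tfrac14 .
\]
The second condition can be met because $\beta<\frac23$.
For a word $w$ of length $k$, write $x=x_k^w$ and let $s$ be the exact step at $(x,\sigma_k^w)$. Define the events
\begin{align*}
  A_w&=\big\{w\text{ is fresh},\ r(x)\le a_1^k,\ \lambda_{\min}(\nabla^2f(x))>-c_1r(x)^\beta\big\},\\
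  B_w&=\big\{w\text{ is fresh},\ r(x)>a_1^k,\ x+s\in\U,\ r(x+s)\le a^k\big\}.
\end{align*}
By Step~1, each has probability $\lesssim4^{-k}$.
There are $3^k$ words of length $k$.
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur.

\emph{Step 4: the lower bound.}
Let $k$ be a large successful iteration of the true run, and let $w$ be the true word of length $k$.
Suppose that $r_k\le a_1^k$.
Since $A_w$ does not occur, \eqref{eq:exact} gives $\sigma_k\|s_k\|\ge c_1r_k^\beta$.
Combining this with~\eqref{eq:success}, we get $r_k^{3\beta}\lesssim\sigma_k^2r_k^2$, that is,
\[
  1\lesssim\sigma_k^2r_k^{2-3\beta}\le\sigma_0^2\big(\gamma_2^2a_1^{2-3\beta}\big)^k .
\]
This is false for large $k$. So $r_k>a_1^k$, and since $B_w$ does not occur, $r_{k+1}>a^k\ge a^{k+1}$.
There are infinitely many successes by Theorem~\ref{thm:upper}, and failures do not change $r_k$.
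Hence $r_k\ge a^k$ for all large $k$.

For each $x_0\in\V\setminus\Sset$, the conclusion thus holds almost surely.
It is a Borel condition on $x_0$ and the random variables jointly, and $\Sset\cap\V$ is a null set.
By Fubini's theorem, almost every realization satisfies it for almost every $x_0\in\V$.
\end{proof}

\section{Slow convergence without failed iterations}\label{sec:plane}

Theorem~\ref{thm:ae} relies on the time it takes to raise the weight.
We now show that the orders in Theorem~\ref{thm:upper}(ii) and Proposition~\ref{prop:fixed} are sharp as well.
For $\alpha=1$ this is seen on $f(t,y)=y^2/2$, where exact steps give $|y_{k+1}|\sim\sigma_ky_k^2$.

Call $f\colon\R^2\to[0,\infty)$ an \emph{$\alpha$-example} if its Hessian is bounded and globally $\alpha$-H\"older, it satisfies $\|\nabla f\|^2\ge f/4$ everywhere, and its zero set $\Sset$ is a $\Cl{1}$ curve through the origin.
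An $\alpha$-example is also an $\alpha'$-example for every $\alpha'<\alpha$.
In this section, points are written $z=(t,y)$.

\begin{theorem}\label{thm:plane}
Fix the parameters of the algorithms, and use exact steps.
\begin{enumerate}
\item[(i)] Let $\frac12\le\alpha<1$. There are an $\alpha$-example, $\theta\in(0,1)$ and a non-empty open set of starting points from which ARC converges to the origin, with all iterations very successful and
\[
  r_{k+1}=\theta\,r_k^{q(\alpha)}>0\qquad\text{for all }k\ge1.
\]
In particular, the convergence is exactly linear for $\alpha=\frac12$.
\item[(ii)] Let $\varphi<\alpha<1$. There are an $\alpha$-example, $\theta\in(0,1)$ and a non-empty open set of starting points from which the fixed-weight method converges to the origin, with $r_{k+1}=\theta r_k^{\alpha(1+\alpha)}>0$ for all $k\ge1$.
\item[(iii)] There are a $\varphi$-example and points $z_k\to0$ outside $\Sset$ such that the fixed-weight method maps $z_k$ to $z_{k-1}$ for all $k\ge1$.
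So it reaches $z_0$ from points arbitrarily close to the origin, and capture fails.
\end{enumerate}
\end{theorem}

The examples modify $y^2/2$ at two scales around each intended iterate $z_k=(t_k,y_k)$.
At scale $t_k$ we move the curve of minimizers, which sets the distance $r_k$.
At the much smaller scale $r_k$ we change the derivatives, which sets the step.

\subsection{Two building blocks}

\begin{lemma}\label{lem:glue}
Fix $\alpha\in(0,1)$ and $K,M\ge1$. Let $z_k=(t_k,y_k)$ and $r_k>0$ satisfy
\[
  0<t_{k+1}\le t_k/4\qquad\text{and}\qquad|y_k-r_k|\le Kt_k^{1+\alpha}\qquad(k\ge0).
\]
Let $R_k=\{|t-t_k|\le Mr_k,\ |y-y_k|\le r_k/4\}$, and let $2R_k$ be the concentric rectangle twice as large.
Let $p_k$ be smooth on $2R_k$, with $\|\D^ip_k\|\le Kr_k^{2+\alpha-i}$ for $i\le3$.
If $t_0$ and $\sup_kr_k/t_k$ are small enough in terms of $\alpha$, $K$ and $M$, then there is an $\alpha$-example $f$ such that, on each $R_k$,
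\[
  f(z)=\tfrac12(y-y_k+r_k)^2+p_k(z)\qquad\text{and}\qquad r(z)=y-y_k+r_k .
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be a smooth function on $\R^2$ that equals $1$ on the disc of radius $\frac14$ and is supported in the disc of radius $\frac12$. Put
\[
  b_k=y_k-r_k,\qquad B_k(z)=b_k\,\zeta\Big(\frac{z-(t_k,0)}{t_k}\Big),\qquad v(z)=y-\sum_kB_k(z).
\]
The $B_k$ have disjoint supports, and $\|\D^iB_k\|\lesssim t_k^{1+\alpha-i}$.
So $v$ is $\Cl{1}$, and $\partial_yv\ge\frac34$ if $t_0$ is small.
Its zero set is a $\Cl{1}$ graph through the origin.
On the disc of radius $t_k/4$ around $(t_k,0)$ we have $v=y-b_k$.
Since $|y_k|\le r_k+Kt_k^{1+\alpha}$, our smallness assumptions ensure that this disc contains all points within distance $2r_k$ of $2R_k$.

Multiply $p_k$ by a rescaled fixed cutoff, equal to $1$ on $R_k$ and supported in the interior of $2R_k$.
The product $P_k$ satisfies $\|\D^iP_k\|\lesssim r_k^{2+\alpha-i}$. Define
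\[
  f=\tfrac12v^2+\sum_kP_k=\tfrac12y^2+\sum_k\big(\tfrac12B_k^2-yB_k\big)+\sum_kP_k .
\]
On the support of $B_k$ we have $|y|\le t_k$, so $\|\D^i(\frac12B_k^2-yB_k)\|\lesssim t_k^{2+\alpha-i}$.
Lemma~\ref{lem:sum} applies to both sums. Hence $\nabla^2f$ is bounded and $\alpha$-H\"older.

On $2R_k$ we have $v\ge r_k/2$, so $|P_k|\lesssim r_k^\alpha v^2$ and $\|\nabla P_k\|\lesssim r_k^\alpha v$.
As the $r_k$ are small, it follows that $v^2/4\le f\le v^2$ and $|\partial_yf|\ge|v|/2$ on $\R^2$.
Thus $\|\nabla f\|^2\ge f/4$ and $\Sset=\{v=0\}$.
Within distance $2r_k$ of $R_k$, this set is the line $y=b_k$, which gives the formula for $r(z)$.
\end{proof}

The second block produces a step with a prescribed long horizontal component $\xi$.
Given $\sigma,r>0$ and $\xi\in\R$, define $\lambda>0$ and $s=s(\sigma,r,\xi)$ by
\begin{equation}\label{eq:s}
  s=\Big(\xi,\ -\frac r{1+\lambda}\Big),\qquad\lambda=\sigma\|s\| .
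\end{equation}
There is exactly one solution, since $\|s\|$ decreases with $\lambda$.

\begin{lemma}\label{lem:patch}
Let $\alpha\in(0,1)$, $0<\sigma\le\sigma_0$, $0<3r\le|\xi|\le r^\alpha$ and $z_*=(t_*,y_*)$.
There is a smooth function $p$ on the open disc of radius $3r$ around $z_*$, with $p(z_*)=0$ and $\|\D^ip\|\le C(\sigma_0)r^{2+\alpha-i}$ for $i\le3$, such that $F=\frac12(y-y_*+r)^2+p$ has the following properties.
From every point near $z_*$, the exact step for $F$ with weight $\sigma$ is unique and ends at $z'=z_*+s(\sigma,r,\xi)$.
At $z_*$, the predicted decrease satisfies $\Delta\le\frac12r^2+8\sigma|\xi|^3$.
\end{lemma}
\begin{proof}
Let $G(z)=-\frac\sigma3\|z-z'\|^3$, and let $G_2$ be its second-order Taylor polynomial at $z_*$. Put
\[
  p(z)=-\lambda r\,\frac{\xi}{|\xi|}\,(t-t_*)-\frac\lambda2\Big(1-\frac r{|\xi|}\Big)(t-t_*)^2+G(z)-G_2(z).
\]
The point $z'$ is outside the disc, and $\|\D^3G\|\lesssim\sigma$.
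Also $\|s\|\le2|\xi|$, so $\lambda\le2\sigma r^\alpha$. This gives the bounds on $p$.
At $z_*$, the derivatives of $F$ satisfy
\[
  g=\big(-\lambda r\xi/|\xi|,\ r\big),\qquad H+\lambda I=\diag\big(\lambda r/|\xi|,\ 1+\lambda\big)\succ0 .
\]
Thus $(H+\lambda I)s=-g$, and $s$ is the unique exact step by~\eqref{eq:exact}.
Since $H\preceq\diag(0,1)$, we get $\Delta=\frac12\ip s{Hs}+\sigma\|s\|^3\le\frac12r^2+8\sigma|\xi|^3$.

Now write $F=Q+G$, where $Q$ is a quadratic polynomial.
For $z$ near $z_*$ and $s'=z'-z$, we have $\nabla G(z)=\sigma\|s'\|s'$ and $\nabla^2G(z)s'=-2\sigma\|s'\|s'$. Hence
\[
  \nabla F(z)+\nabla^2F(z)s'+\sigma\|s'\|s'=\nabla Q(z').
\]
The right side does not depend on $z$, and the left side vanishes at $z_*$.
So $s'$ satisfies the equation in~\eqref{eq:exact}, and the matrix there remains positive definite by continuity.
\end{proof}

\subsection{Sharp orders and loss of capture}

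\begin{proof}[Proof of Theorem~\ref{thm:plane}]
For (i), put $\beta=\max(\alpha,\frac23)$ and $\sigma_k=\max(\sigma_{\min},\gamma_1^k\sigma_0)$.
For (ii), put $\beta=\alpha$ and $\sigma_k=\sigma$.
In both cases, let $q=\beta(1+\alpha)\ge1$.
Fix $\theta\in(0,\frac1{16}]$ and $a\in(0,1]$. For a small $r_0>0$, define
\[
  r_{k+1}=\theta r_k^q,\qquad s_k=s(\sigma_k,r_k,-ar_k^\beta),\qquad z_k=(t_k,y_k)=-\sum_{j\ge k}s_j .
\]
Then $z_{k+1}=z_k+s_k$ and $z_k\to0$.
Since $r_{j+1}^\beta\le r_j^\beta/4$, we have $t_{k+1}\le t_k/4$ and $t_k\asymp r_k^\beta$.
With $\lambda_k$ as in~\eqref{eq:s},
\begin{equation}\label{eq:bk}
  y_k-r_k=y_{k+1}-\frac{\lambda_kr_k}{1+\lambda_k},\qquad\text{so}\qquad|y_k-r_k|\lesssim r_k^q+r_k^{1+\beta}\lesssim t_k^{1+\alpha}.
\end{equation}
The constants here do not depend on $r_0$.
As $r_0\to0$, both $t_0$ and $\sup_kr_k/t_k$ tend to zero because $\beta<1$.
For small $r_0$ we also have $3r_k\le ar_k^\beta\le r_k^\alpha$.
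So we may take $p_k$ from Lemma~\ref{lem:patch} and apply Lemma~\ref{lem:glue} with $M=1$.
For the resulting $f$ we have $r(z_k)=r_k$ and $f(z_k)=r_k^2/2$.
The exact step with weight $\sigma_k$ leads from a whole neighborhood of $z_k$ to $z_{k+1}$.
This proves (ii).

For (i), it remains to check the ratios. Since $3\beta\ge2$, the ratio at $z_k$ satisfies
\[
  \varrho_k\ge\frac{r_k^2-r_{k+1}^2}{r_k^2+16\sigma_0a^3r_k^{3\beta}}\ge\frac{1-\theta^2}{1+16\sigma_0a^3}.
\]
This exceeds $\eta_2$ if $\theta$ and $a$ were chosen small enough.
By continuity, the first ratio also exceeds $\eta_2$ for starting points near $z_0$.
So all iterations are very successful, and ARC uses the weights $\sigma_k$.

For (iii), let $\alpha=\varphi$, so that $\alpha(1+\alpha)=1$. Define
\[
  r_k=16^{-k}r_0,\qquad s_k=s(\sigma,r_k,r_k^\alpha),\qquad z_k=\sum_{j>k}s_j .
\]
Then $z_k+s_k=z_{k-1}$ for $k\ge1$.
Moreover $t_k\asymp r_k^\alpha$, $t_{k+1}\le t_k/4$, and $|y_k-r_k|\le2r_k\asymp t_k^{1+\alpha}$.
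For small $r_0$, the two lemmas apply as before.
\end{proof}

\begin{remark}
By~\cite[Thm.~2.16]{RB}, the minimizers of a $\Cl{p}$ function satisfying \PL, with $p\ge2$, form a $\Cl{p-1}$ manifold.
Our examples exploit this loss of one derivative.
In~\eqref{eq:bk} the term $y_{k+1}\asymp r_k^q$ dominates, so $\Sset$ passes through points $(t_k,b_k)$ with $b_k\asymp t_k^{1+\alpha}$.
Its tangent at the origin is horizontal.
Hence $\Sset$ is not $\Cl{1,\alpha'}$ for any $\alpha'>\alpha$, although $f$ is $\Cl{2,\alpha}$.
\end{remark}

\subsection{An example for all subproblem solvers}

For trust regions, a suitable inexact solver avoids the difficulties of the exact one~\cite{RBtcg}.
For ARC on $\Cl{2}$ functions, no solver that meets the accuracy requirement of~\cite{RB} can do so.

\begin{proposition}\label{prop:allsolvers}
Fix the parameters of ARC and $\kappa\ge0$, and let $\alpha=\sqrt2-1$.
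There are an $\alpha$-example, $\theta\in(0,1)$ and a rectangle $R_0$ with the following property.
Consider any run of ARC that starts in $R_0$ and whose steps satisfy $m(s)\le m(0)$ and $\|\nabla m(s)\|\le\kappa\|s\|\|g\|$.
All its iterations are very successful, and its $k$th iterate is at distance $\asymp\theta^k$ from $\Sset$.
\end{proposition}
\begin{proof}
Choose $\theta\in(0,\frac1{16}]$ with $1-4\theta^2>\eta_2$, and put $M=8(1+\kappa/\sigma_{\min})/\theta$.
For a small $r_0$, define
\[
  r_k=\theta^kr_0,\qquad h_k=r_k^{1/\sqrt2},\qquad z_k=\sum_{j\ge k}(h_j,r_j),\qquad\sigma_k=\max(\sigma_{\min},\gamma_1^k\sigma_0),
\]
\[
  p_k(z)=\sigma_k\Big(h_k^2(t-t_k)-\tfrac13(t-t_k)^3\Big).
\]
Since $h_k^{1+\alpha}=r_k$ and $h_k^2=r_k^{1+\alpha}$, Lemma~\ref{lem:glue} applies with a constant $K$ independent of $r_0$.
On $R_k$, the distance to $\Sset$ lies between $\frac34r_k$ and $\frac54r_k$.
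It thus suffices to show that, for small $r_0$, every allowed step $s$ from a point $z\in R_k$ with weight $\sigma_k$ ends in $R_{k+1}$ and is very successful.

Drop the index $k$ from $r_k$, $h_k$ and $\sigma_k$. Put $\tau=t-t_k$ and $v=y-y_k+r$. Then
\[
  g=\big(\sigma(h^2-\tau^2),\ v\big),\qquad H=\diag(-2\sigma\tau,\ 1),\qquad\|g\|\le2r .
\]
Compare $s$ with $s^*=z_{k+1}-z=(-h-\tau,-v)$. A direct computation gives
\[
  \nabla m(s^*)=\sigma\big((h+\tau)(h+\tau-\|s^*\|),\ -\|s^*\|v\big),\qquad\text{so}\qquad\|\nabla m(s^*)\|\le2\sigma r\|s^*\| .
\]
Let $e=s-s^*$.
We have $\ip{\|s\|s-\|s^*\|s^*}e\ge\frac12(\|s\|+\|s^*\|)\|e\|^2$, and $\|s^*\|\ge8|\tau|$ for small $r_0$. Therefore
\[
  \tfrac\sigma4\big(\|s\|+\|s^*\|\big)\|e\|^2\le\ip{\nabla m(s)-\nabla m(s^*)}e\le2r\big(\kappa\|s\|+\sigma\|s^*\|\big)\|e\| .
\]
Thus $\|e\|\le8(1+\kappa/\sigma_{\min})r=Mr_{k+1}$.
In particular $\|s\|\le2h$, and the second component of $s$ satisfies $|s_y|\lesssim r$.
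The second component of $\nabla m(s)$ is $e_y+\sigma\|s\|s_y$, so $|e_y|\lesssim hr$.
This is below $r_{k+1}/4$ for small $r_0$. Hence $z+s\in R_{k+1}$.

For small $r_0$ we have $f(z)\ge r^2/4$ and $f(z+s)\le r_{k+1}^2\le4\theta^2f(z)$.
The value $T(s)$ is the sum of $\frac12(v+s_y)^2$ and the second-order Taylor polynomial of $p_k$, and the latter is $O(h^3)$.
Since $h^3=r^{3/\sqrt2}=o(r^2)$, we get $0<\Delta\le(1+o(1))f(z)$ as $r_0\to0$, uniformly in $k$.
So the ratio is at least $(1-4\theta^2)/(1+o(1))>\eta_2$.
\end{proof}

\section{Conclusions and perspectives}

Under \PL, a continuous Hessian suffices for the local geometry described in~\cite{RB}, and for capture and linear convergence of ARC.
A guarantee of faster convergence needs a H\"older exponent of at least $\frac23$, or more than $\frac12$ if failed iterations are free.
The Lipschitz hypothesis of~\cite[Thm.~4.1]{RB} is the only case $\alpha\in(0,1]$ in which the worst-case order matches the order $1+\alpha$ of non-singular minima.

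Three questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:plane}(i) holds on an open set of starting points. Can the order $q(\alpha)$ be attained from almost every starting point, as the linear rate is in Theorem~\ref{thm:ae}?
\item Table~\ref{tab} concerns the worst admissible solver. For the best one, Proposition~\ref{prop:allsolvers} rules out a superlinear guarantee when $\alpha\le\sqrt2-1$. We have not determined whether that value is sharp.
\item Methods based on Taylor models of order $p\ge3$ may have analogous thresholds on $\Cl{p,\alpha}$ functions.
\end{itemize}

\end{document}
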